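# Worst-Case Uniform Convergence of Additive Regression Splines with Cross-Validated Degree and Knots

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study the uniform error of additive regression splines when leave-one-out cross-validation chooses both the degrees and the numbers of equally spaced knots, subject only to a bound on the total dimension. The regressors are independent and uniform, the errors are Gaussian, and the components have Hölder smoothness $p>1$. For non-integer $p$ we construct a single regression function whose uniform error is at least of order $n^{-(2p-1)/(4p+2)}(\log n)^{1/2}$, polynomially above the minimax rate. We also prove an upper bound over the whole Hölder class that is larger only by a factor $(\log n)^{1/2}$, so the exponent is exact. On a function of the same type, the polynomial loss is shared by every rule for choosing degrees and knots whose $L_2$ loss is within a prescribed constant factor of the best.

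*Key words and phrases:* Boundary variance, cross-validation, lower bound, spline degree.

## 1. Introduction

Regression splines of fixed degree can attain the optimal rates of Stone (1982) in both the $L_2$ norm and the uniform norm; see Huang (2003), Belloni et al. (2015), and Chen and Christensen (2015). In additive models they retain the one-dimensional $L_2$ rate (Stone (1985)). Global polynomials behave differently. A polynomial fit of degree $m$ has variance of order $m^2/n$ at the ends of the interval, and its uniform error is correspondingly large. Peng (2026) shows that ridge regularization does not repair this.

Ma and Racine (2013) let cross-validation choose the degree of each additive component together with its number of knots. Their candidates thus include splines of low degree, global polynomials, and everything in between. Their Theorem 2 gives a uniform bound of the fixed-degree type. In the absence of categorical regressors it reads
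$$\Big(\frac{K_{\max}\log n}{n}\Big)^{1/2}+\sum_l N_l^{-p_l}. \tag{1.1}$$
Here $K_{\max}$ is the largest dimension of a component space, and the $l$th relevant component has $p_l$ continuous derivatives and is fitted with $N_l$ knots. The statement does not require bounded degrees, but the constants in its proof depend on them. In their simulations the median selected degree rises from 7 to 10 with the sample size.

We determine how much of (1.1) survives when the degree is left free, working with a uniform design, Gaussian errors, and Hölder smoothness $p>1$. The $L_2$ rate remains $n^{-p/(2p+1)}$, but the worst-case uniform rate has exponent $(p-1/2)/(2p+1)$. For $p=3/2$, for example, $n^{-3/8}$ becomes $n^{-1/4}$, apart from logarithms. For non-integer $p$ the loss occurs at one fixed function and at all large sample sizes. At that function it disappears if the degree is fixed at any value of at least $p-1$.

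The closest general upper bounds are those of Newey (1997), Belloni et al. (2015), and Chen and Christensen (2015). They concern deterministic sequences of spaces, and involve quantities, such as the supremum of the reproducing kernel, that must be estimated separately for each family. The optimality theory for cross-validation (Li (1987), Andrews (1991)) concerns squared error; Chetverikov (2024) gives a survey with simulations in the uniform metric. Cai, Low, and Zhao (2007) study a different conflict between global and local risks, one that applies to arbitrary estimators.

Three further steps are needed here. We show that cross-validation can be forced to take a very high degree although low degrees are available. We bound the boundary error from below after selection. Finally, we control variance and bias uniformly over both tuning parameters.

Section 2 sets out the model. Section 3 defines the estimator and states the results. Section 4 constructs the example, and Section 5 concludes. The proofs are in the Appendix.

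## 2. Model

We observe independent copies $(Y_i,\mathbf X_i)$, $1\le i\le n$, of $(Y,\mathbf X)$, where
$$Y=g(\mathbf X)+\varepsilon,\qquad g(\mathbf x)=g_1(x_1)+\cdots+g_q(x_q),\qquad \mathbf x\in[0,1]^q .$$
The number $q\ge1$ is fixed, and some components may vanish. This is the model of Ma and Racine (2013) without categorical regressors.

Let $\mathcal H(p,L)$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $L$, the last being Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $L$. Let $\mathcal G$ be the set of additive functions with all components in $\mathcal H(p,L)$. Put
$$K_n=n^{1/(2p+1)},\qquad \rho_n=\frac{K_n}{\sqrt n}=K_n^{1/2-p}=n^{-(2p-1)/(4p+2)} .$$
We write $\|\cdot\|$ for the $L_2$ norm, $\|\cdot\|_\infty$ for the uniform norm, and $|\cdot|$ for the Euclidean norm.

## 3. Estimation Methods and Main Results

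For integers $m,N\ge0$, let $S(m,N)$ be the space of splines of degree $m$ on $[0,1]$ with simple knots $t_j=j/(N+1)$, $1\le j\le N$. It is spanned by the space $\Pi_m$ of polynomials of degree at most $m$ and the functions $(t_j-y)_+^m$. For $\alpha=(m_l,N_l)_{l=1}^q$, let $S_\alpha$ consist of the sums $\sum_l s_l(x_l)$ with $s_l\in S(m_l,N_l)$. Its dimension is $D_\alpha=1+\sum_l(m_l+N_l)$.

Let $\hat g_\alpha$ be the least squares fit in $S_\alpha$, and let $\hat g_{\alpha,-i}$ be the fit without observation $i$. We take $\hat\alpha=(\hat m_l,\hat N_l)_{l=1}^q$ to minimize
$$CV(\alpha)=n^{-1}\sum_{i=1}^n\{Y_i-\hat g_{\alpha,-i}(\mathbf X_i)\}^2$$
over a set $\mathcal A_n$, and write $\hat g=\hat g_{\hat\alpha}$. We use the following conditions.

(C1) *The constants $p>1$ and $L>0$ are fixed, and $g\in\mathcal G$.*

(C2) *$\mathbf X$ is uniform on $[0,1]^q$.*

(C3) *$\varepsilon$ is standard normal and independent of $\mathbf X$.*

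(C4) *$\mathcal A_n=\{\alpha:D_\alpha\le \bar D_n\}$, where $\bar D_n/K_n\to\infty$ and $\bar D_n^2n^{-1}\log^3n\to0$.*

The upper restriction in (C4) is the one imposed by Ma and Racine (2013).

**Theorem 1.** *Assume (C1)–(C4), with $p$ not an integer. There is a function $g\in\mathcal G$, depending only on $x_1$ and not on $n$, with the following properties.*

(i) *For some $0<c<C<\infty$, both $\hat m_1$ and $\hat N_1$ lie in $[cK_n,CK_n]$ with probability tending to one.*

(ii) *The cross-validated estimator satisfies*
$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ P\{\|\hat g-g\|_\infty\ge c\rho_n(\log n)^{1/2}\}=1 .$$

(iii) *If all degrees are instead fixed at an integer $m_0\ge p-1$, and only the numbers of knots are cross-validated, the uniform error is $O_P\{n^{-p/(2p+1)}(\log n)^{1/2}\}$.*

Take $q=1$ and $p_1<p<p_1+1/2$, with $p_1$ a positive integer. At the selected parameters, (1.1) is of order $K_n^{-p_1}$, while the error in (ii) is larger by a positive power of $n$. Hence (1.1) does not extend to freely cross-validated degrees. Part (iii) shows that the search over degrees is responsible.

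**Theorem 2.** *Under (C1)–(C4), there is a constant $C$ such that*
$$\inf_{g\in\mathcal G}P\big\{\|\hat g-g\|\le Cn^{-p/(2p+1)}\ \text{ and }\ \|\hat g-g\|_\infty\le C\rho_n\log n\big\}\to1 .$$

For non-integer $p$, Theorems 1 and 2 determine the worst-case uniform rate within a factor $(\log n)^{1/2}$. For integer $p$, apply Theorem 1 with smoothness slightly above $p$. This shows that the exponent $(2p-1)/(4p+2)$ cannot be increased for any $p>1$.

The polynomial loss cannot be avoided by turning to another criterion that is efficient for squared error.

**Theorem 3.** *Assume (C1)–(C4), with $p$ not an integer. For every $\Gamma\ge1$ there is a function $g\in\mathcal G$, not depending on $n$, with the following property. If $\tilde\alpha$ is any random element of $\mathcal A_n$ such that*
$$P\Big\{\|\hat g_{\tilde\alpha}-g\|^2\le\Gamma\min_{\alpha\in\mathcal A_n}\|\hat g_\alpha-g\|^2\Big\}\to1,$$
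*then $\lim_{c\downarrow0}\liminf_{n}P\{\|\hat g_{\tilde\alpha}-g\|_\infty\ge c\rho_n\}=1$.*

The rule $\tilde\alpha$ may even use knowledge of $g$.

The extra logarithm in Theorem 1 comes from the interaction of degree and knots. If $m$ and $N$ are both of order $K$, Lemmas A.1 and A.2 show that the reproducing kernel of $S(m,N)$ at an endpoint is of order $K^2\log K$. The corresponding orders are $K$ for splines of fixed degree and $K^2$ for polynomials. In our example, cross-validation therefore selects a space with larger boundary variance than either extreme.

## 4. An Example

Near the middle of the interval, $N$ knots resolve frequencies up to about $\pi N$, whereas polynomials of degree $m$ resolve frequencies up to about $2m$. Near an endpoint, polynomials have the finer resolution. We therefore place roughness in both regions.

Let $r\ge\max(4,p+1)$ be an integer, and let $\chi\ne0$ be infinitely differentiable with compact support in $(0,1)$. Put $\Psi(y)=\chi(y/T)\cos y$ on the real line. For each $i$, $\|\Psi^{(i)}\|^2/T\to\|\chi\|^2/2$ as $T\to\infty$. Fix $T$ so large that
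$$\max\{\|\Psi\|,\|\Psi^{(2r)}\|\}\le2\|\Psi^{(r)}\|,$$
and let $\psi=\Psi^{(r)}/\|\Psi^{(r)}\|$. For the levels $j$ at which $\nu_j=\lfloor2^j/(5T)\rfloor\ge1$, define
$$U_j(y)=2^{-jp}\nu_j^{-1/2}\sum_{i=0}^{\nu_j-1}\xi_{ji}\,2^{j/2}\psi\{2^j(y-0.4)-iT\},\qquad U=\sum_jU_j,$$
where the $\xi_{ji}$ are independent symmetric signs. Such random series are a standard device in lower bounds. The terms of $U_j$ have disjoint supports in $[0.4,0.6]$.

Let $U^*$ be an independent copy of $U$. For $0<\ell<0.4$ and $a>0$, set
$$\tilde U(y)=\ell^{3p/4-1/2}U^*(y/\ell),\qquad f=U+\tilde U,\qquad g(\mathbf x)=af(x_1). \tag{4.1}$$
We have $\|U_j^{(i)}\|_\infty\le C2^{j(i-p)}$ for $i\le\lceil p\rceil$. For non-integer $p$ it follows that $g\in\mathcal G$ when $a$ is small enough, whatever the signs.

The constants $r$ and $\ell$ are chosen in Lemma A.5. Almost every realization of the signs then gives a function for Theorems 1 and 3. The signs are fixed before the data are drawn.

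## 5. Concluding Remarks

In our setting, searching over the degree preserves the optimal $L_2$ rate but costs a factor $n^{1/(4p+2)}$ in the worst-case uniform rate, up to subpolynomial factors. Bounds of the form (1.1) thus require a restriction on the degree beyond (C4).

We have not closed the gap of $(\log n)^{1/2}$ between Theorems 1 and 2. The lower bounds apply to any larger model containing ours as a special case. The upper bound is proved only for a uniform design with Gaussian errors and no categorical regressors.

## Appendix

The letters $c,C$ denote positive constants that do not depend on $n$, $m$, or $N$. Distances are in $L_2[0,1]$, and $w(y)=y(1-y)$. We use four known facts.

(F1) If $r\ge1$, $u\in C^r[0,1]$, and $m\ge r-1$, then $\operatorname{dist}\{u,S(m,N)\}\le\{\pi(N+1)\}^{-r}\|u^{(r)}\|$ (Sande, Manni, and Speleers (2019)).

(F2) If $u\in C^r[0,1]$ has coefficients $c_j$ in the orthonormal Legendre basis, then $\int w^r(u^{(r)})^2=\sum_{j\ge r}c_j^2(j+r)!/(j-r)!$.

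(F3) Markov's inequality: $\|v'\|_\infty\le2m^2\|v\|_\infty$ on $[0,1]$ for $v\in\Pi_m$.

(F4) Let $u\in\mathcal H(p,L)$, $p>1$, $r=\lceil p\rceil$, and $W\ge1$. Extension and mollification give a smooth $u_W$ with
$$\|u-u_W\|_\infty+W^{-1}\|u'-u_W'\|_\infty+W^{-r}\|u_W^{(r)}\|_\infty\le CW^{-p}.$$

By (F1) and (F4),
$$\operatorname{dist}\{u,S(m,N)\}\le C(N+1)^{-p}\qquad\text{for }u\in\mathcal H(p,L),\ m\ge p-1. \tag{A.1}$$

In Lemmas A.1–A.3, $S=S(m,N)$, $D=m+N+1$, and $P_S$ is the orthogonal projection on $S$. The reproducing kernel $k_x\in S$ satisfies $\langle k_x,s\rangle=s(x)$ for $s\in S$, so that $k_x(x)=\sup_{s\in S} s(x)^2/\|s\|^2$.

Define
$$(As)(y)=ys(y)+(m+1)\int_y^1s .$$
Direct calculation gives
$$A(t_j-y)_+^m=t_j(t_j-y)_+^m,\qquad A(1-y)^i=(1-y)^i+\frac{m-i}{i+1}(1-y)^{i+1}.$$
Thus $A$ maps $S$ onto itself. Its eigenvalues there are $t_1,\dots,t_N$ and $1$, the last with multiplicity $m+1$. This holds for arbitrary simple knots.

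**Lemma A.1.** *There is an absolute constant $C$ such that*

(i) $k_x(x)\le C\{N+(m+1)/x\}$ *for* $0<x\le1/2$;

(ii) $k_x(x)\le CD^2\log(2D)$ *for* $0\le x\le1$.

**Proof.** For $m=0$ we have $k_x(x)=N+1$, so let $m\ge1$.

(i) We use a weighted form of induction on derivatives; see Takacs and Takacs (2016) for an unweighted argument of this kind. For $s\in S$ put $a_j=\|w^js^{(j)}\|^2$.

Consider one knot interval, and let $w_0$ be the maximum of $w$ on it. Since $|w'|\le1$, we have $w^{2m-2}\ge w_0^{2m-2}/e$ on a subinterval of length $w_0/(2D)$. The probability density proportional to $w^{2m-2}$ on the knot interval is therefore at most $2eD/w_0$, and its variance is at least $cw_0^2/D^2$. As $s^{(m-1)}$ is linear there, integration over the knot interval gives
$$\int w^{2m-2}(s^{(m-1)})^2\ge cD^{-2}\int w^{2m}(s^{(m)})^2 .$$
Hence $a_m\le CD^2a_{m-1}$.

For $1\le j<m$, integration by parts gives $a_j=-\langle w^{j-1}s^{(j-1)},v_j\rangle$, where $v_j=w^{j+1}s^{(j+1)}+2jw'w^js^{(j)}$. Integrating the cross term in $\|v_j\|^2$ by parts yields
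$$\|v_j\|^2=a_{j+1}+\int(4jw-2jw'^2)w^{2j}(s^{(j)})^2\le a_{j+1}+ja_j .$$
So $a_{j+1}\le Ma_j$ implies $a_j\le(M+j)a_{j-1}$, and downward induction gives $a_1\le CD^2a_0$. Consequently
$$w(x)s(x)^2=\int_0^x(ws^2)'\le a_0+2(a_0a_1)^{1/2}\le CD\|s\|^2 .$$
Apply this after rescaling to $[0,b]$, where $b$ is the least multiple of $1/(N+1)$ with $b\ge2x$. We obtain $k_x(x)\le C\{m+b(N+1)\}/x$. Since $b(N+1)\le2x(N+1)+1$, (i) follows.

(ii) For $s\in S$ let $v=A^{-1}s\in S$. Then
$$s(0)=(m+1)\int v,\qquad \langle Av,v\rangle=\int yv^2+\frac{m+1}2\Big(\int v\Big)^2 .$$
Thus $s(0)^2\le2(m+1)\langle s,A^{-1}s\rangle$. Summing over an orthonormal basis of $S$,
$$k_0(0)\le2(m+1)\operatorname{tr}A^{-1}=2(m+1)\Big(m+1+\sum_jt_j^{-1}\Big).$$
If $x\le t_1/2$, apply this bound after rescaling to $[x,1]$, and use $t_j-x\ge t_j/2$. Here $t_1=1$ when $N=0$. If $t_1/2<x\le1/2$, use (i). Symmetry covers $x>1/2$. $\square$

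The endpoint bound is analogous to Newman-type inequalities for exponential sums; see Borwein and Erdélyi (1995). Endpoint constants for splines were studied numerically by Chan and Evans (2018).

Let $\Theta_m$ be the reproducing kernel of $\Pi_m$ at $0$, extended by zero beyond $1$. The classical formulas for Legendre and Jacobi polynomials (Szegő (1975)) give
$$\Theta_m(z)=\frac{m+1}{m!\,z}\frac{d^m}{dz^m}\{z^{m+1}(1-z)^m\}\quad(0<z<1),$$
and $\|\Theta_m\|^2=\|\Theta_m\|_\infty=\Theta_m(0)=(m+1)^2$. For $m\ge1$, (F3) implies
$$\Theta_m(z)\ge(m+1)^2(1-2m^2z)\qquad\text{for all }z\ge0. \tag{A.2}$$

**Lemma A.2.** *Let $m,N\ge1$, $u_j=\max\{(N+1)/j,1\}$, and $\Lambda=(m+1)\sum_{j=1}^{m+1}u_j$. There is an $s\in S$ with $\|s\|^2\le\Lambda$ and $s\ge\Lambda/2$ on $[0,1/(8\Lambda)]$.*

**Proof.** Let $Z$ be a convex combination of $u_1,\dots,u_{m+1}$ with weights uniformly distributed on the simplex. Then $Z$ has a density, $(m+1)^2EZ=\Lambda$, and $EZ^2\le2(EZ)^2$. Put $s(y)=E\{Z\Theta_m(Zy)\}$.

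Fix $y<1$ and let $\Phi(u)=u^{m+1}(1-uy)_+^m$. Then $\Phi^{(m)}(u)/m!=u\Theta_m(uy)/(m+1)$ almost everywhere. By the Hermite–Genocchi formula, $s(y)/(m+1)$ is the divided difference of $\Phi$ at $u_1,\dots,u_{m+1}$. The formula applies by mollification, because $\Phi^{(m-1)}$ is locally Lipschitz and $\Phi$ is smooth near $1$, the only node that can be repeated.

As functions of $y$, the contributions of the nodes $u_j>1$ are multiples of $(t_j-y)_+^m$. The contribution of the node $1$ lies in $\Pi_m$. So $s\in S$.

Jensen's inequality gives $\|s\|^2\le\|\Theta_m\|^2EZ=\Lambda$. By (A.2),
$$s(y)\ge(m+1)^2(EZ-2m^2yEZ^2)\ge\Lambda(1-4\Lambda y).\qquad\square$$

Cross-validation controls the bias only in $L_2$. The next lemma converts this into a uniform bound, even when the selected dimension is much smaller than $K_n$.

**Lemma A.3.** *Let $p>1$, $u\in\mathcal H(p,L)$, and $e=u-P_Su$. For all $m,N$ and all $W\ge D$,*
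$$\|e\|_\infty\le CW^{1/2}(\|e\|+W^{-p}),$$
*where $C$ depends only on $p$ and $L$.*

**Proof.** In this proof $r=\lceil p\rceil\ge2$. If $m<r$, divide the knot intervals into pieces of length between $1/(2W)$ and $1/W$. On each piece, $e$ is within $CW^{-p}$ of a polynomial of degree less than $r$. The result follows from equivalence of norms on such polynomials.

Let $m\ge r$ and $\eta=(m+1)/W$. By symmetry it suffices to bound $e(x)$ for $x\le1/2$.

*Step 1: points $x>\eta/2$.* Let $P_j$ project on the splines of degree $m$ with $W_j=2^j(N+1)$ equal intervals, and let $j_0$ be the least $j\ge0$ with $W_j\ge W$. Then
$$e=(P_{j_0}-P_S)u+\sum_{j>j_0}(P_j-P_{j-1})u .$$
By Lemma A.1(i) and (A.1), on $[\eta/2,1/2]$ the first term is at most $CW^{1/2}\|e\|$ in absolute value, and the $j$th is at most $CW_j^{1/2-p}$. Summation gives the result at these points.

*Step 2: a resolvent.* From now on $0\le x\le\eta/2$. Put $z(y)=y-x$. We consider measures $\mu$ that are the sum of a multiple of the point mass $\delta_x$ and an $L_2$ density. Define
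$$(I\mu)(y)=\mu[0,y],\qquad B\mu=z\mu+(m+1)I\mu .$$
Then $B\mu\in L_2$ and $\langle s,B\mu\rangle=\int(A-x)s\,d\mu$.

For $h\in L_2$ we have $\langle Bh,h\rangle=\int zh^2+(m+1)(\int h)^2/2\ge-x\|h\|^2$. Hence $\mathcal T=\eta(\eta+B)^{-1}$ exists on $L_2$ and has norm at most $2$. It extends to our measures by $\mathcal T\mu=\mu-(\eta+B)^{-1}B\mu$. Since $\eta-x+A$ maps $S$ onto $S$, $\mathcal T\mu$ annihilates $S$ whenever $\mu$ does.

Let $\mu_j=\mathcal T^j(\delta_x-k_x)$ and $v=\mu_0-\mu_1$. Each $\mu_j$ annihilates $S$, and $v\in L_2$ is orthogonal to $S$. We claim that
$$\|v\|^2\le CW. \tag{A.3}$$

Write $\mu_1=\delta_x-\varphi$, with $\varphi=k_x+v$, and let $F=I\mu_1$. Then $F(0-)=F(1)=0$, $F$ has a unit jump at $x$, and $F'=-\varphi$ elsewhere. The identity $B\mu_1=\eta v$ reads
$$-z\varphi+(m+1)F=\eta v. \tag{A.4}$$
Take the inner product with $\varphi$. Since $\langle F,\varphi\rangle=F(x-)+1/2$ and $\|\varphi\|^2=k_x(x)+\|v\|^2$, we get
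$$\eta\|v\|^2\le x\{k_x(x)+\|v\|^2\}+(m+1)\{F(x-)+1/2\}.$$
By Lemma A.1(i) and $x\le\eta/2$, (A.3) follows once we show that $F(x-)\le0$.

*Step 3: counting signs.* The inequality is trivial for $x=0$. Suppose that $x>0$ and $F(x-)>0$. Let $\lambda=1+z/\eta>0$ and $G=\lambda^{m+1}F$. By (A.4), $G'=-\lambda^mk_x$ away from $x$.

If $k_x$ vanishes on a knot interval, its part beyond that interval, as seen from $x$, is an element of $S$ vanishing at $x$. By the reproducing property that part is zero. So $k_x$ is supported on an interval $[y_0,y_1]$ made up of knot intervals, and has finitely many zeros there. Also $y_0<x<y_1$, since $k_x$ is continuous and $k_x(x)>0$. It follows that $F$ vanishes outside $(y_0,y_1)$ and has finitely many zeros inside. Let $\nu$ be the number of knots in $(y_0,y_1)$.

Because $\mu_1$ annihilates $S$, $F$ is orthogonal to $\{s':s\in S\}$. Hence $I^mF$ vanishes at these $\nu$ knots, and its derivatives of orders $0,\dots,m-1$ vanish at $y_0$ and $y_1$. By Rolle's theorem, $IF$ has at least $\nu+m+1$ zeros in $[y_0,y_1]$. So $F$ changes sign at least $\nu+m$ times.

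None of these changes is at $x$, where both one-sided limits of $F$ are positive. Thus $G$ has at least $\nu+m+1$ intervals of alternating sign, and vanishes at the ends of each. On each of them $G'$ takes first the sign of $G$ and later the opposite sign. This includes the interval containing $x$, on which $G$ rises from $0$ to $G(x-)$ and falls from $G(x+)$ to $0$.

So $k_x$ has at least $\nu+m+1$ sign changes. But $k_x^{(m)}$ is a step function with at most $\nu$ sign changes on $(y_0,y_1)$, so $k_x$ has at most $\nu+m$. This contradiction proves (A.3).

*Step 4: conclusion.* For $0\le i<r$ and $h=I^{i+1}\mu$, repeated integration by parts gives $I^iB\mu=zh'+(m+1-i)h$. Moreover $\langle zh',h\rangle\ge-\|h\|^2/2$, because the boundary terms are nonnegative and $z(x)=0$. Therefore
$$\|I^{i+1}\mu\|\le(m+\tfrac12-i)^{-1}\|I^iB\mu\| .$$
Since $B\mathcal T=\eta(1-\mathcal T)$, we have $B^j\mu_r=\eta^j(1-\mathcal T)^{j-1}\mathcal T^{r-j}v$ for $1\le j\le r$. With (A.3), this gives
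$$\|I^j\mu_r\|\le C(m+1)^{-j}\|B^j\mu_r\|\le CW^{1/2-j}.$$
Also $\mu_0-\mu_r=\sum_{i<r}\mathcal T^iv$ is orthogonal to $S$ and has norm at most $CW^{1/2}$.

Now $e(x)=\int u\,d\mu_0=\langle e,\mu_0-\mu_r\rangle+\int u\,d\mu_r$. Split $u$ as in (F4) and integrate by parts. There are no boundary terms, since $\mu_r$ annihilates $\Pi_m$. We obtain
$$|e(x)|\le CW^{1/2}\|e\|+\|I^r\mu_r\|\,\|u_W^{(r)}\|+\|I\mu_r\|\,\|u'-u_W'\|\le CW^{1/2}(\|e\|+W^{-p}).\qquad\square$$

We turn to the sample. Let $P_\alpha$ be the $L_2$ projection on $S_\alpha$, and put
$$e_\alpha=g-P_\alpha g,\qquad b_\alpha=\|e_\alpha\|,\qquad R_\alpha=nb_\alpha^2+D_\alpha .$$
By (C2), $e_\alpha$ is the orthogonal sum of the univariate residuals $g_l-P_{S(m_l,N_l)}g_l$.

Let $\mathbf B_\alpha(\mathbf x)$ be the vector of an orthonormal basis of $S_\alpha$. Put $\mathbf V_\alpha=n^{-1}\sum_i\mathbf B_\alpha(\mathbf X_i)\mathbf B_\alpha(\mathbf X_i)^{\mathrm T}$ and $\kappa_\alpha=\sup_{\mathbf x}|\mathbf B_\alpha(\mathbf x)|^2$. Lemma A.1(ii) and (C4) give
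$$\kappa_\alpha\le CD_\alpha^2\log(2D_\alpha),\qquad\max_{\alpha\in\mathcal A_n}\kappa_\alpha n^{-1}\log^2n\to0. \tag{A.5}$$

Let $\mathbf H_\alpha$ be the hat matrix, with diagonal entries $h_i$, and let $\omega_i=(1-h_i)^{-2}-1$. When $\mathbf V_\alpha$ is invertible and all $h_i<1$, the leave-one-out formula gives
$$nCV(\alpha)=|\mathbf Y|^2-|\mathbf H_\alpha\mathbf Y|^2+Q_\alpha,\qquad Q_\alpha=\sum_i\omega_i(\mathbf Y-\mathbf H_\alpha\mathbf Y)_i^2. \tag{A.6}$$
The next lemma follows the pattern of Li (1987). We write $o^*$ for a term bounded by $\epsilon_n(R_\alpha+K_n)$, where $\epsilon_n\to0$ does not depend on $\alpha$ or $g$.

**Lemma A.4.** *Under (C1)–(C4), with probability tending to one uniformly in $g\in\mathcal G$, the following hold for all $\alpha\in\mathcal A_n$.*

(i) *The eigenvalues of $\mathbf V_\alpha$ lie in $[1/2,2]$, and $h_i\le2\kappa_\alpha/n$.*

(ii) $Q_\alpha=2D_\alpha+o^*$, $\ nCV(\alpha)=|\boldsymbol\varepsilon|^2+R_\alpha+o^*$, *and* $n\|\hat g_\alpha-g\|^2=R_\alpha+o^*$.

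(iii) $\|\hat g_\alpha-P_\alpha g\|_\infty\le C(\kappa_\alpha n^{-1}\log n)^{1/2}(1+\kappa_\alpha^{1/2}b_\alpha)$.

**Proof.** We drop the subscript $\alpha$. For large $n$ there are at most $n^q$ candidates. By (F1) and (F2) with $r=1$, the $l$th univariate residual has norm at most $C/(m_l+N_l+1)$. Lemma A.3 then gives $\|e\|_\infty\le C$.

We use the matrix Bernstein inequality (Tropp (2012)). For independent centered $d_1\times d_2$ matrices $\mathbf Z_i$ of operator norm at most $M$,
$$P\Big(\Big\|\sum_i\mathbf Z_i\Big\|_{\rm op}>t\Big)\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\sigma^2+2Mt/3}\Big),$$
where $\sigma^2$ bounds the operator norms of $\sum_iE\mathbf Z_i\mathbf Z_i^{\mathrm T}$ and $\sum_iE\mathbf Z_i^{\mathrm T}\mathbf Z_i$. Apply it to $\mathbf B\mathbf B^{\mathrm T}-\mathbf I$, $\mathbf Be$, and $e^2-b^2$. With $\zeta=(n^{-1}\log n)^{1/2}$ and $\mathbf e=(e(\mathbf X_i))_i$, a union bound gives
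$$\|\mathbf V-\mathbf I\|_{\rm op}\le C\kappa^{1/2}\zeta,\qquad\big|n^{-1}|\mathbf e|^2-b^2\big|\le C\zeta(b+\zeta),$$
$$\Big|n^{-1}\sum_i\mathbf B(\mathbf X_i)e(\mathbf X_i)\Big|\le C\kappa^{1/2}\zeta(b+\zeta). \tag{A.7}$$
With (A.5), this proves (i). It also shows that $|\mathbf H\mathbf e|^2=o^*$, $|(\mathbf I-\mathbf H)\mathbf e|^2=nb^2+o^*$, $\max_i\omega_i=o(1)$, and $\sum_i\omega_i=2D+o^*$.

Condition on the design. For a nonnegative definite matrix $\mathbf M$ of norm at most one, $|\boldsymbol\varepsilon^{\mathrm T}\mathbf M\boldsymbol\varepsilon-\operatorname{tr}\mathbf M|\le2(t\operatorname{tr}\mathbf M)^{1/2}+2t$ with probability at least $1-2e^{-t}$ (Laurent and Massart (2000)). This bound with $t=C\log n$, and the Gaussian tail bound, give simultaneously for all candidates
$$|\mathbf H\boldsymbol\varepsilon|^2=D+o^*,\qquad\sum_i\omega_i\varepsilon_i^2=2D+o^*,\qquad\boldsymbol\varepsilon^{\mathrm T}(\mathbf I-\mathbf H)\mathbf e=o^* .$$

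The residual vector is $\boldsymbol\varepsilon+\mathbf u$, where $\mathbf u=(\mathbf I-\mathbf H)\mathbf e-\mathbf H\boldsymbol\varepsilon$ and $|\mathbf u|^2=R+o^*$. Its squared length is $|\boldsymbol\varepsilon|^2+R-2D+o^*$. Since $\sum_i\omega_iu_i^2=o^*$, the Cauchy–Schwarz inequality gives $Q=2D+o^*$. Finally,
$$n\|\hat g_\alpha-g\|^2=nb^2+\{1+o(1)\}|\mathbf H\mathbf e+\mathbf H\boldsymbol\varepsilon|^2=R+o^* .$$
This proves (ii).

For (iii), write
$$(\hat g_\alpha-P_\alpha g)(\mathbf x)=\mathbf B(\mathbf x)^{\mathrm T}\mathbf V^{-1}n^{-1}\sum_i\mathbf B(\mathbf X_i)\{e(\mathbf X_i)+\varepsilon_i\}.$$
By (A.7), the part involving $e$ is at most $C\kappa\zeta(b+\zeta)$. The other part is conditionally centered Gaussian with variance at most $2\kappa/n$. By (F3), there is a grid of at most $(CD^3)^q$ points on which every element of $S_\alpha$ attains at least half its uniform norm. A union bound over grids and candidates bounds this part by $C\kappa^{1/2}\zeta$. $\square$

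For the function $f$ in (4.1), put $K=(na^2)^{1/(2p+1)}$, a constant multiple of $K_n$, and
$$d(m,N)=\operatorname{dist}\{f,S(m,N)\},\qquad R(m,N)=K^{2p+1}d(m,N)^2+m+N+1 .$$
Then $R_\alpha\ge R(m_1,N_1)$, with equality when $m_l=N_l=0$ for all $l>1$.

**Lemma A.5.** *Let $p>1$ and $\Gamma\ge1$. One can choose $r$, $\ell$, $C_0\ge1$, and $\delta>0$ so that, for almost all signs, the following hold for all large $K$ and $J$.*

(i) $R(\lceil K\rceil,\lceil K\rceil)\le C_0K$.

(ii) *If $m+N+1\le J$, then $d(m,N)\ge\delta J^{-p}$.*

(iii) *If $R(m,N)\le2\Gamma C_0K$, then $m\ge\delta K$.*

(iv) *If $R(m,N)\le2C_0K$ and $N<\delta K$, then $R(m',N')\le R(m,N)-\delta K$ for some $(m',N')$.*

**Proof.** The constants are chosen in the order $C_0,\theta,r,T,\ell,\delta$. Here $C_0$ and $\theta\in(0,2^{-p-2})$ depend only on $p$ and are specified below. We take $r$ so large that $4(7/8)^r\le\theta$.

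*Step 1: approximation.* By construction $U_j=V_j^{(r)}$, with $V_j$ smooth and supported in $[0.4,0.6]$, and
$$\|U_j\|=2^{-jp},\qquad\|U_j^{(r)}\|\le2\cdot2^{j(r-p)},\qquad\|V_j\|\le2\cdot2^{-j(r+p)}. \tag{A.8}$$
Split $U=U_{\le t}+U_{>t}$ according to whether $2^j\le t$. Then $\|U_{>t}\|\le2t^{-p}$ and $\|U_{\le t}^{(r)}\|\le4t^{r-p}$. For $m\ge2r$, (F1) gives
$$\operatorname{dist}\{U,S(m,N)\}\le\|U_{>t}\|+4t^{-p}\Big\{\frac t{\pi(N+1)}\Big\}^r. \tag{A.9}$$

Split $U^*$ in the same way, at $t=m\ell^{1/2}/2$. Since $w\le\ell$ on $[0,\ell]$, (F2) gives, for $m\ge2r$,
$$\operatorname{dist}(\tilde U,\Pi_m)\le\ell^{3p/4}\{2t^{-p}+4(m/2)^{-r}\ell^{-r/2}t^{r-p}\}=6\cdot2^p\ell^{p/4}m^{-p}. \tag{A.10}$$
Together with (A.9) at $t=N+1$, this proves (i) with $C_0$ depending only on $p$.

*Step 2: the signs.* Let $\mathcal E$ be a finite-dimensional space that does not depend on the signs $\boldsymbol\xi$ of $U_j$. Then $\nu_j\|P_{\mathcal E}U_j\|^2/\|U_j\|^2=\boldsymbol\xi^{\mathrm T}\mathbf M\boldsymbol\xi$, where $0\le\mathbf M\le\mathbf I$ and $\operatorname{tr}\mathbf M\le\dim\mathcal E$. With an independent standard Gaussian vector $\mathbf Z$, and conditionally on $\mathcal E$,
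$$E\exp(\boldsymbol\xi^{\mathrm T}\mathbf M\boldsymbol\xi/4)=E\exp(\mathbf Z^{\mathrm T}\mathbf M^{1/2}\boldsymbol\xi/\sqrt2)\le E\exp(\mathbf Z^{\mathrm T}\mathbf M\mathbf Z/4)\le\exp(\dim\mathcal E/2).$$
So, except with probability $e^{-4j}$,
$$\|P_{\mathcal E}U_j\|^2\le\frac{2\dim\mathcal E+16j}{\nu_j}\,2^{-2jp}. \tag{A.11}$$
The same holds for $U_j^*$. We use (A.11) for two families of spaces, each indexed at level $j$ by pairs $m,N\le4^j$. By the Borel–Cantelli lemma, it almost surely holds for all of them once $j$ is large.

*Step 3: small degrees.* Suppose that $m+1+\ell(N+1)\le J$. Let $j$ be the least level with $\nu_j\ge5J$, and let $\mathcal E$ be spanned by $U^*-U_j^*$ and the functions $s(\ell\,\cdot)$, $s\in S(m,N)$, on $[0,1]$. Then $\dim\mathcal E\le J+1$. For large $J$ we have $m,N\le4^j$, and (A.11) gives $\operatorname{dist}(U_j^*,\mathcal E)^2\ge2^{-2jp}/2$. Since $f=\tilde U$ on $[0,\ell]$,
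$$d(m,N)\ge c_T\,\ell^{3p/4}J^{-p}, \tag{A.12}$$
where $c_T>0$ depends only on $p$ and $T$. This proves (ii).

Let $M=2\Gamma C_0$ and $R(m,N)\le MK$. Then $N+1\le MK$ and $d(m,N)\le M^{1/2}K^{-p}$. If $m+1\le\ell MK$, then (A.12) with $J=2\ell MK$ gives $d(m,N)\ge c_T\ell^{-p/4}(2MK)^{-p}$. Fix $\ell$ so small that these two bounds on $d(m,N)$ are incompatible, and also that $6\cdot96^p\ell^{p/4}\le\theta$. Then $m\ge\ell K$ for large $K$, which proves (iii) for any $\delta\le\ell$.

*Step 4: few knots.* Let $R(m,N)\le2C_0K$ and $N<\delta K$. By Step 3, $m\ge\ell K>N$. Put $t=2.4m$ and $u=t^p\|U_{>t}\|\le2$.

Let $j$ be the first level with $2^j>t$. By (A.8),
$$\sum_{i>j}|\langle U_j,U_i\rangle|\le\|U_j^{(r)}\|\sum_{i>j}\|V_i\|\le\|U_j\|^2/2 .$$
Hence $\|U_{>t}\|\ge\|U_j\|/2$, and $u\ge2^{-p-1}$.

On $[0.4,0.6]$ we have $w\ge0.24$. For $v\in\Pi_m$ and large $m$, (F2) therefore gives
$$|\langle U_i,v\rangle|=|\langle V_i,v^{(r)}\rangle|\le0.24^{-r/2}(m+r)^r\|V_i\|\,\|v\|\le(2.1m)^r\|V_i\|\,\|v\| .$$
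So the projection of $U_{>t}$ on $\Pi_m$ has norm at most $4(7/8)^rt^{-p}\le\theta t^{-p}$.

Let $\mathcal E$ be the orthogonal complement of $\Pi_m$ in $S(m,N)+\operatorname{span}\{U_{\le t}+\tilde U\}$. It has dimension at most $N+1$ and does not depend on the signs of $U_{>t}$. Summing the square roots in (A.11),
$$\|P_{\mathcal E}U_{>t}\|\le C\Big\{\frac{T(N+\log t)}t\Big\}^{1/2}t^{-p}\le\theta t^{-p},$$
provided that $\delta$ is small and $K$ is large. It follows that
$$d(m,N)^2\ge(u^2-2\theta^2)t^{-2p}\ge2^{-2p-3}t^{-2p}.$$
As $R(m,N)\le2C_0K$, we get $(K/t)^{2p}\le C_1$ and $m\ge c_1K$, where $C_1$ and $c_1$ depend only on $p$.

Take $m'=\lceil m/20\rceil$ and $N'=\lceil0.9m\rceil$. Since $2.4/(0.9\pi)<7/8$, (A.9), (A.10), and the choice of $\ell$ give $d(m',N')\le(u+2\theta)t^{-p}$. Hence
$$R(m',N')-R(m,N)\le C_1K(4u\theta+6\theta^2)-\frac m{20}+2\le\Big(14C_1\theta-\frac{c_1}{20}\Big)K+2 .$$
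Choose $\theta$ so that $14C_1\theta\le c_1/50$. Then (iv) holds for large $K$ if also $\delta\le c_1/50$. $\square$

**Proof of Theorem 1.** Take $g$ from (4.1) and Lemma A.5, with $\Gamma=1$.

(i) By Lemmas A.4(ii) and A.5(i), with probability tending to one,
$$R_{\hat\alpha}\le\min_{\alpha\in\mathcal A_n}R_\alpha+o(K)\le2C_0K .$$
The competitor in Lemma A.5(iv) has dimension at most $2C_0K$, so it is a candidate. Parts (iii) and (iv) of that lemma now show that $\hat\alpha$ lies in
$$\mathcal A^*=\{\alpha\in\mathcal A_n:R_\alpha\le2C_0K,\ m_1\ge\delta K,\ N_1\ge\delta K\}.$$

(ii) The selected space depends on the noise, so a variance calculation does not suffice. We use an approximate version of the standard monotonicity of penalized least squares fits.

For $\alpha\in\mathcal A^*$, let $\Lambda_\alpha$ and $s_\alpha$ be given by Lemma A.2 for $(m_1,N_1)$. Then $cK^2\log K\le\Lambda_\alpha\le CK^2\log K$. Put $\beta=1/(8\max_{\mathcal A^*}\Lambda_\alpha)$, and let $n_\beta$ count the observations with $X_{i1}\le\beta$. Condition on a design for which $n\beta/2\le n_\beta\le2n\beta$ and Lemma A.4(i) holds. Such designs have probability tending to one.

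Let $\mathbf v$ be the unit vector with entries $n_\beta^{-1/2}1(X_{i1}\le\beta)$, and let $\mathbf s=(s_\alpha(X_{i1}))_i$. For all $\alpha\in\mathcal A^*$,
$$|\mathbf H_\alpha\mathbf v|^2\ge\frac{(\mathbf v^{\mathrm T}\mathbf s)^2}{|\mathbf s|^2}\ge\frac{n_\beta\Lambda_\alpha^2/4}{2n\Lambda_\alpha}\ge\gamma, \tag{A.13}$$
where $\gamma>0$ is a constant.

Put $\tau=\mathbf v^{\mathrm T}\boldsymbol\varepsilon$ and $\mathbf Y(t)=\mathbf Y+(t-\tau)\mathbf v$. The standard normal variable $\tau$ is independent of the path $\mathbf Y(\cdot)$. Let $Q_\alpha(t)$ be $Q_\alpha$ computed from $\mathbf Y(t)$, and let $\mathbf g=(g(\mathbf X_i))_i$. For $c_2>0$, let $\Omega$ be the set of $t$ such that:

- $Q_\alpha(t)\le5C_0K$ for all $\alpha\in\mathcal A^*$; and
- for the data $\mathbf Y(t)$, $CV$ has a minimizer $\alpha\in\mathcal A^*$ with $|\mathbf v^{\mathrm T}\{\mathbf H_\alpha\mathbf Y(t)-\mathbf g\}|\le c_2$.

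The set $\Omega$ is independent of $\tau$. We bound its diameter.

Take $t<t'$ in $\Omega$, with minimizers $\alpha,\alpha'$, and put $\Delta=t'-t$. On $\mathcal A^*$ we have $\omega_i\le\bar\omega=CK^2n^{-1}\log K$, and $K\bar\omega\to0$ because $p>1$. The function $Q_\alpha(\cdot)^{1/2}$ has Lipschitz constant $\bar\omega^{1/2}$, so
$$|Q_\alpha(t')-Q_\alpha(t)|\le2\Delta(5C_0K\bar\omega)^{1/2}=o(1)\Delta,$$
and likewise for $\alpha'$. Adding the optimality inequalities at $t$ and $t'$, and using (A.6),
$$|\mathbf H_\alpha\mathbf Y(t')|^2-|\mathbf H_\alpha\mathbf Y(t)|^2\le|\mathbf H_{\alpha'}\mathbf Y(t')|^2-|\mathbf H_{\alpha'}\mathbf Y(t)|^2+o(1)\Delta .$$
Expand the left side about $t$ and the right side about $t'$, and divide by $\Delta$. This gives
$$\Delta\big(|\mathbf H_\alpha\mathbf v|^2+|\mathbf H_{\alpha'}\mathbf v|^2\big)\le2\mathbf v^{\mathrm T}\{\mathbf H_{\alpha'}\mathbf Y(t')-\mathbf H_\alpha\mathbf Y(t)\}+o(1)\le4c_2+o(1).$$
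By (A.13), $\Omega$ has diameter at most $2c_2/\gamma+o(1)$. The same quantity bounds $P(\tau\in\Omega)$.

By (i) and Lemma A.4(ii), with probability tending to one, $\hat\alpha\in\mathcal A^*$ and $\max_{\mathcal A^*}Q_\alpha(\tau)\le5C_0K$. If in addition $\tau\notin\Omega$, then
$$c_2<|\mathbf v^{\mathrm T}(\mathbf H_{\hat\alpha}\mathbf Y-\mathbf g)|\le n_\beta^{1/2}\|\hat g-g\|_\infty .$$
Since $n_\beta^{-1/2}\ge c\rho_n(\log n)^{1/2}$, letting $c_2\downarrow0$ proves (ii).

(iii) Let $\check\alpha$ be the choice with degrees fixed at $m_0$. By (A.1) and Lemma A.4(ii), $R_{\check\alpha}\le CK$ with probability tending to one. Lemma A.5(ii) then forces $\check N_1\ge cK$.

For fixed degree, the $L_2$ spline projection is bounded in the uniform norm independently of the knots (Shadrin (2001)). Also, the best uniform approximation of $g_1$ from $S(m_0,N)$ has error $O(N^{-p})$ (de Boor (2001, Chapter XII)). So $\|e_{\check\alpha}\|_\infty\le CK^{-p}$.

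The polynomial kernel bound on each knot interval gives $\kappa_{\check\alpha}\le(m_0+1)^2\sum_l(\check N_l+1)\le CK$. Lemma A.4(iii) completes the proof. $\square$

**Proof of Theorem 2.** By (A.1), the candidate with $m_l=\lceil p\rceil$ and $N_l=\lceil K_n\rceil$ has $R_\alpha\le CK_n$. On the event of Lemma A.4 we therefore have $R_{\hat\alpha}\le CK_n$. This gives the $L_2$ bound, and also
$$D_{\hat\alpha}\le CK_n,\qquad b_{\hat\alpha}\le CK_n^{-p},\qquad\kappa_{\hat\alpha}\le CK_n^2\log n .$$
Lemma A.3, applied to each component with $W=CK_n$, gives $\|e_{\hat\alpha}\|_\infty\le C\rho_n$. Since $p>1$, $\kappa_{\hat\alpha}^{1/2}b_{\hat\alpha}\to0$. Lemma A.4(iii) then gives $\|\hat g-P_{\hat\alpha}g\|_\infty\le C\rho_n\log n$. All constants are uniform over $\mathcal G$. $\square$

**Proof of Theorem 3.** Take $g$ from (4.1) and Lemma A.5, with the given $\Gamma$. By Lemmas A.4(ii) and A.5(i), $R_{\tilde\alpha}\le2\Gamma C_0K$ with probability tending to one. Then $\tilde m_1\ge\delta K$ by Lemma A.5(iii).

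Put $j=\lfloor\delta K/2\rfloor$ and $z_i=\Theta_j(X_{i1})^2$. The polynomial $\Theta_j(x_1)^2$ belongs to every $S_\alpha$ with $m_1\ge\delta K$. For all such $\alpha$ simultaneously, the normal equations give $\sum_iz_i(\hat g_\alpha-g)(\mathbf X_i)=\sum_iz_i\varepsilon_i$. Hence
$$\|\hat g_{\tilde\alpha}-g\|_\infty\ge|Z|\,\frac{(\sum_iz_i^2)^{1/2}}{\sum_iz_i},$$
where $Z=\sum_iz_i\varepsilon_i/(\sum_iz_i^2)^{1/2}$ is standard normal.

Since $j^2/n\to0$, Chebyshev's inequality shows that, with probability tending to one, $\sum_iz_i\le2n(j+1)^2$ and at least $n/(8j^2)$ observations have $X_{i1}\le1/(4j^2)$. For these observations, $z_i\ge(j+1)^4/4$ by (A.2). The ratio in the last display is therefore at least $cj/\sqrt n$, which is of order $\rho_n$. $\square$
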